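# The Sample Complexity of Sinkhorn Ambiguity Sets: Minimax Rates, Critical Dimensions, and Control Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven distributionally robust control centers its ambiguity set at the empirical law of $N$ noise samples. The Sinkhorn discrepancy between two fixed light-tailed laws can be estimated at the rate $N^{-1/2}$ in every dimension $d$. We show that the ambiguity set it defines does not inherit this rate. We consider the quadratic transport cost, bounded samples, a fixed regularization, a fixed radius that keeps all sets nonempty, and a reference density whose negative logarithm grows like $\|z\|^\alpha$, $\alpha\ge2$. Uniformly over all losses of growth order $p\le\alpha$, the worst-case expectation converges at the rate $N^{-\min\{1/2,\,(4\alpha-2p)/(2\alpha+d)\}}$, and no estimator does better in the minimax sense. The bounds match up to constants, except for a factor $N^{o(1)}$ in borderline dimensions. For a Gaussian reference, worst-case probabilities, conditional values-at-risk and quadratic costs, taken uniformly over Lipschitz policies, lose the parametric rate above dimension 12, 8 and 4, respectively. Over affine policies, the worst-case quadratic cost keeps it in every dimension.

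## I. Introduction

Controllers for uncertain systems are often designed from a finite record of disturbances. Distributionally robust optimization (DRO) protects such a design by requiring performance and safety for every law in a neighborhood of the empirical distribution [2], [3]. A different record produces a different neighborhood. It is therefore important to know how many samples are needed before the resulting guarantees stop depending on the particular record.

Empirical measures converge slowly in the Wasserstein distance when the dimension is large [4]. This matters in control, where a sample is a whole trajectory. An alternative is the Sinkhorn ambiguity set of Wang, Gao and Xie [5], which adds an entropic penalty relative to a reference law $\nu$. Cescon, Martin and Ferrari-Trecate [1] showed that this set is convex and weakly compact. They used it with a Gaussian reference to design affine policies under conditional value-at-risk (CVaR) constraints.

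Two lines of work suggest that Sinkhorn sets should converge at the parametric rate. First, the entropic transport cost converges at the rate $N^{-1/2}$ for bounded marginals [6], [8], for sub-Gaussian marginals [7] and, up to logarithms, under exponential tails [9]. See [10], [11] for recent finite-sample and minimax bounds. Second, the works closest to ours, by Azizian, Iutzeler and Malick [12] and by Le and Malick [13], compare empirical and population values in regularized DRO through a radius correction of order $N^{-1/2}$. They assume a compact sample space and a loss class with finite Dudley integral. The nonparametric case is left open in [13, Sec. 3.4].

Neither line covers the sets of [1]. Those sets contain laws with only two finite moments, and feedback policies generate unbounded, nonparametric classes of losses. We therefore ask: *how fast does the Sinkhorn ambiguity set itself converge, and what role does the reference law play?*

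*Contributions:* For the quadratic transport cost and bounded data (Assumptions 1 and 2), we determine the minimax rate at which the set converges, in a family of Hausdorff distances indexed by the growth of the loss. The empirical center attains this rate, up to a factor $N^{o(1)}$ in borderline cases. The rate changes at the critical dimension $6\alpha-4p$, where $\alpha$ is the tail exponent of $\nu$ and $p$ is the growth order of the loss. The tails of the prior thus decide whether a curse of dimensionality occurs, even though the data are bounded. For a Gaussian reference we obtain the following sharp rates, uniformly over Lipschitz policies.

| Worst-case quantity | $p$ | Critical dimension | Rate above it |
|---|---|---|---|
| Violation probability | 0 | 12 | $N^{-8/(d+4)}$ |
| CVaR of a polytopic constraint | 1 | 8 | $N^{-6/(d+4)}$ |
| Expected quadratic cost | 2 | 4 | $N^{-4/(d+4)}$ |

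Several ingredients come from earlier work. The dual description of the set is from [5], and its reduction to an empirical process follows [12], [13]. Dyadic shells are used for empirical transport in [4], [14], and the entropy of convex functions in [15]. Our covering argument combines Minty's coordinates, used for entropic transport in [16], with moment matching as in [17]. Two further steps produce the sharp exponent: we damp the loss shell by shell, and we show that a distant shell matters only when the dual multiplier is small.

Section II fixes the setting, Section III states the rates, and Section IV applies them to control. The longer proofs are in the appendices.

*Notation.* We write $Pf=\int f\,dP$, and $\Gamma(P,Q)$ for the couplings of $P$ and $Q$. Positive constants $c,C$ may change from line to line. They may depend on the fixed problem parameters, but never on $N$, the data law or the loss. The relation $a\asymp b$ means $cb\le a\le Cb$. Expectations of suprema are outer expectations when necessary.

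## II. Preliminaries

**Definition 1** (Sinkhorn discrepancy, [1], [5]). Given $\epsilon>0$ and a reference law $\nu$ on $\mathbb R^d$, let
$$W(P,Q)=\inf_{\pi\in\Gamma(P,Q)}\Big\{\int\|x-z\|^2d\pi+\epsilon\,\mathrm{KL}(\pi\|P\times\nu)\Big\}.$$

The ambiguity set with center $P$, and the worst-case expectation of a loss $\ell$, are
$$\mathbb B_\rho(P)=\{Q:W(P,Q)\le\rho\},\qquad V(P,\ell)=\sup_{Q\in\mathbb B_\rho(P)}Q\ell .$$
The set is nonempty if and only if $\rho\ge Pr$, where
$$r(x)=-\epsilon\log\int e^{-\|x-z\|^2/\epsilon}d\nu(z);$$
see [5] or Lemma 2 below. We make the following assumptions throughout.

**Assumption 1** (Reference). The law $\nu$ has a continuous density $e^{-U}$. For some $\alpha\ge2$ and $b,B>0$,
$$b\|z\|^\alpha-B\le U(z)\le B(1+\|z\|^\alpha).$$

**Assumption 2** (Data and radius). The data law $P$ belongs to the set $\mathcal P_D$ of laws on $\mathcal X=\{\|x\|\le D\}$, with $D>0$. The empirical law of $N$ independent samples from $P$ is $\hat P_N$. The radius is fixed and satisfies $\rho>\max_{\mathcal X}r$.

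**Remark 1.** Every nondegenerate Gaussian reference satisfies Assumption 1 with $\alpha=2$. The condition on $\rho$ makes the set nonempty for every possible data set. Only the center is bounded. The members of the set are not.

Data processing gives $\epsilon\,\mathrm{KL}(Q\|\nu)\le W(P,Q)$. Since $\nu e^{b\|z\|^\alpha/2}<\infty$, the Donsker–Varadhan inequality yields
$$Q\|z\|^\alpha\le C\,(1+W(P,Q)).\tag{1}$$
Hence losses of growth order at most $\alpha$ have finite worst-case expectation.

**Definition 2** (Uniform error). For $p\in[0,\alpha]$, let $\mathcal L_p$ be the class of Borel losses with $|\ell(z)|\le1+\|z\|^p$, and set
$$H_p(P,P')=\sup_{\ell\in\mathcal L_p}|V(P,\ell)-V(P',\ell)|.$$

## III. Convergence of Sinkhorn Ambiguity Sets

We first note that $H_p$ is a distance between the sets themselves.

**Proposition 1.** For $P,P'\in\mathcal P_D$, the quantity $H_p(P,P')$ is the Hausdorff distance between $\mathbb B_\rho(P)$ and $\mathbb B_\rho(P')$ in the norm $\int(1+\|z\|^p)\,d|Q-Q'|$.

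*Proof.* Both sets are nonempty convex subsets [1, Prop. 2] of $L^1((1+\|z\|^p)\nu)$. Under the pairing $(Q,\ell)\mapsto Q\ell$, the dual unit ball is $\mathcal L_p$. By the Hahn–Banach theorem, the distance from $Q$ to $\mathbb B_\rho(P')$ is $\sup_{\ell\in\mathcal L_p}[Q\ell-V(P',\ell)]$. Take the supremum over $Q\in\mathbb B_\rho(P)$ and symmetrize. ∎

### A. Upper bounds

Define the exponent and the critical dimension
$$\vartheta_p=\min\Big\{\frac12,\ \frac{4\alpha-2p}{2\alpha+d}\Big\},\qquad d_p=6\alpha-4p.\tag{2}$$
Then $\vartheta_p<1/2$ exactly when $d>d_p$. We call $(d,p)$ *borderline* if $d=d_p$, or if $\alpha=p=2$ and $d\le4$. The next theorem is proved in Appendix II-A.

**Theorem 1** (Rate of the empirical set). Let Assumptions 1 and 2 hold, and let $p\in[0,\alpha]$. If $(d,p)$ is not borderline, then
$$\sup_{P\in\mathcal P_D}\mathbb E\,H_p(\hat P_N,P)\le CN^{-\vartheta_p}.$$
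In the borderline cases, the left side is at most $C_\zeta N^{-1/2+\zeta}$ for every $\zeta>0$.

The sampling error can also be absorbed by a margin on the radius. This transfers any robust requirement from one center to the other, whatever the loss or risk measure. The proof, in Appendix II-B, uses the convexity and weak compactness established in [1].

**Proposition 2** (Radius margin). Let Assumptions 1 and 2 hold, and suppose that $(d,\alpha)$ is not borderline. For each $P\in\mathcal P_D$ there is a random $\Delta_N\ge0$ with $\mathbb E\Delta_N\le CN^{-\vartheta_\alpha}$ such that
$$\mathbb B_{\rho-\Delta_N}(P)\subseteq\mathbb B_\rho(\hat P_N),\qquad \mathbb B_{\rho-\Delta_N}(\hat P_N)\subseteq\mathbb B_\rho(P).\tag{3}$$
The order $N^{-\vartheta_\alpha}$ cannot be improved uniformly over $\mathcal P_D$.

### B. Lower bounds

The lower bounds rest on centers that the data cannot tell apart but the adversary can. They are constructed in Appendix II-C.

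**Lemma 1** (Indistinguishable centers). Fix $p\in[0,\alpha]$. Let $L_*=N^{2/(2\alpha+d)}$ if $d>d_p$, and let $L_*$ be a sufficiently large constant otherwise. For all large $N$ there is a finite family in $\mathcal P_D$ with two properties.

1. Every rule that selects a member from $N$ samples errs with probability at least $1/2$ under some member.
2. For any two distinct members $P,P'$, there are $Q\in\mathbb B_\rho(P)$ and a loss $f$ with
$$Qf-V(P',f)\ge cL_*^{\alpha-p}N^{-\vartheta_p}.\tag{4}$$

The family can be chosen so that the losses have either of the following forms.

(a) $f=M\mathbf 1_G$, where $0<M\le CL_*^\alpha$ and $G$ is a finite union of open balls in $\{\|z\|>cL_*\}$.

(b) If $\nu$ is Gaussian, and a positive semidefinite quadratic form $q_0$ and $\gamma\in(0,1)$ are given, then $f=\eta q_0+g$ for a constant $\eta>0$. Here $g\ge0$ is a maximum of finitely many affine functions, is $CL_*$-Lipschitz, vanishes on $\{\|z\|\le cL_*\}$, and satisfies $Q(g>0)\le\gamma$.

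**Theorem 2** (Minimax lower bound). Let Assumptions 1 and 2 hold, and let $p\in[0,\alpha]$. For all large $N$, every estimator $\hat V:\mathcal L_p\to\mathbb R$ built from $N$ samples satisfies
$$\sup_{P\in\mathcal P_D}\mathbb E\sup_{\ell\in\mathcal L_p}|\hat V(\ell)-V(P,\ell)|\ge cN^{-\vartheta_p}.$$

*Proof.* In Lemma 1(a), the loss $\ell=(cL_*)^p\mathbf 1_G$ belongs to $\mathcal L_p$. By (4), $V(P,\ell)-V(P',\ell)\ge c'N^{-\vartheta_p}$. An estimator whose uniform error is less than half of this separation identifies the center. By property 1, this fails with probability at least $1/2$ under some member. ∎

**Remark 2** (Informal origin of the exponent). The adversary can send a mass $m=L^{-\alpha}$ to distance $L$. At that distance, the transport resolves the starting points at scale $L^{-1/2}$, so it distinguishes $L^{d/2}$ cells. Their masses cannot be learned when $Nm\asymp L^{d/2}$. This leaves an uncertainty of order $m$ in the budget. One unit of budget buys a loss of order $L^{p-\alpha}$, so the error is $L^{p-2\alpha}$, in agreement with (2).

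**Remark 3.** If $\alpha>\max\{2,d/2\}$, then $d<d_p$ for every $p\le\alpha$, and all the rates above equal $N^{-1/2}$. A sufficiently light-tailed reference thus removes the dimension from the exponent while keeping full support.

## IV. Finite Horizon Control Certificates

### A. Problem setup

Consider the system $x_{t+1}=A_tx_t+B_tu_t+w_t$ with measured state $x_t\in\mathbb R^n$. A sample is a trajectory $\mathbf w=(x_0,w_0,\dots,w_{T-2})$, so $d=nT$. We identify a causal policy with its input map $\mathbf w\mapsto\mathbf u$, in which $u_t$ depends on the first $t+1$ blocks of $\mathbf w$. Let $\Pi_\Theta$ be the class of policies that are $\Theta$-Lipschitz and satisfy $\|\mathbf u(0)\|\le\Theta$.

For $M_x\succeq0$ and $M_u\succ0$, the closed-loop cost is
$$J_{\mathbf u}(\mathbf w)=\sum_{t=0}^{T-1}x_t^\top M_xx_t+u_t^\top M_uu_t .$$
Safety means $h_{\mathbf u}(\mathbf w)\le0$, where $h_{\mathbf u}$ is a fixed maximum of finitely many affine functions of the states and inputs. For $\gamma\in(0,1)$, recall [21] that
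$$\mathrm{CVaR}^Q_\gamma(h)=\inf_\tau\{\tau+\gamma^{-1}Q(h-\tau)_+\}.$$
We study three certificates, where each supremum is over $Q\in\mathbb B_\rho(P)$:
$$\mathcal C_0(P,\mathbf u)=\sup_QQ(h_{\mathbf u}>0),\qquad \mathcal C_1(P,\mathbf u)=\sup_Q\mathrm{CVaR}^Q_\gamma(h_{\mathbf u}),\qquad \mathcal C_2(P,\mathbf u)=\sup_QQJ_{\mathbf u}.$$
These are exact worst-case values, and no finite-dimensional reformulation is used. Since the policy is chosen after seeing the data, we measure errors uniformly over $\Pi_\Theta$.

### B. Lipschitz and affine policies

**Theorem 3.** Let $\nu$ be Gaussian and let Assumption 2 hold. Let $p\in\{0,1,2\}$, so that $\vartheta_p=\min\{1/2,(8-2p)/(d+4)\}$.

(i) If $(d,p)$ is not borderline, then
$$\sup_{P\in\mathcal P_D}\mathbb E\sup_{\mathbf u\in\Pi_\Theta}|\mathcal C_p(\hat P_N,\mathbf u)-\mathcal C_p(P,\mathbf u)|\le CN^{-\vartheta_p}.$$
In the borderline cases the bound is $C_\zeta N^{-1/2+\zeta}$ for every $\zeta>0$.

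(ii) Let $\Theta$ exceed a constant that does not depend on $N$. If $\mathcal C_p(\hat P_N,\cdot)$ is replaced by any estimator, the left side above is at least $cN^{-\vartheta_p}$ for all large $N$. For $p=2$ this holds for every system. For $p\in\{0,1\}$ it holds for every system with the single constraint $h_{\mathbf u}=e^\top u_{T-1}-1$, where $\|e\|=1$.

*Proof.* (i) The closed-loop trajectories are Lipschitz in $\mathbf w$ and bounded at $\mathbf w=0$, uniformly over $\Pi_\Theta$. Hence $J_{\mathbf u}/C\in\mathcal L_2$, and $h_{\mathbf u}$ is $C$-Lipschitz. Indicators belong to $\mathcal L_0$. Subtracting the value of $(h_{\mathbf u}-\tau)_+$ at the origin gives
$$|\mathrm{CVaR}^Q_\gamma(h_{\mathbf u})-\mathrm{CVaR}^{Q'}_\gamma(h_{\mathbf u})|\le C\int\|z\|\,d|Q-Q'|.$$
By Proposition 1, the error in $\mathcal C_p$ is therefore at most $CH_p(\hat P_N,P)$ in all three cases, and Theorem 1 applies.

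(ii) As in Theorem 2, it suffices to separate any two centers $P,P'$ of Lemma 1 by $cN^{-\vartheta_p}$ with some policy. We set $u_t=0$ for $t<T-1$. The last input may depend on all of $\mathbf w$.

For $p=0$, use form (a) and $u_{T-1}=(1+\mathrm{dist}(\mathbf w,G^c))\,e$. The violation event is $G$, so dividing (4) by $M$ gives the separation.

For $p=1$, use form (b) with $q_0=0$, and $u_{T-1}=g(\mathbf w)e/L_*$. Since $g\ge0$ and $Q(g>0)\le\gamma$, we have $\mathrm{CVaR}^Q_\gamma(g)=Qg/\gamma$. Taking $\tau=0$ gives $\mathrm{CVaR}^{Q'}_\gamma(g)\le V(P',g)/\gamma$ for all $Q'\in\mathbb B_\rho(P')$. Dividing (4) by $\gamma L_*$ gives the separation.

For $p=2$, use form (b), with $q_0$ equal to $\|\mathbf w\|^2$ plus the cost of the zero policy. Choose $v$ with $v^\top M_uv=1$, and set
$$u_{T-1}=v\sqrt{1+\|\mathbf w\|^2+g(\mathbf w)/\eta}.$$
The properties of $g$ give $\|\nabla g(z)\|\le C\|z\|$ almost everywhere, so this policy is $C$-Lipschitz. Its cost is $1+f/\eta$, and (4) gives the separation. ∎

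The restriction to affine policies in [1] is made for computational reasons. The next result, proved in Appendix III, shows that it also has a statistical effect.

**Proposition 3.** Let $\nu$ be Gaussian and let Assumption 2 hold. In every dimension,
$$\sup_{P\in\mathcal P_D}\mathbb E\sup_{\mathbf u\in\Pi_\Theta\text{ affine}}|\mathcal C_2(\hat P_N,\mathbf u)-\mathcal C_2(P,\mathbf u)|\le CN^{-1/2}.$$

## V. Conclusion

For bounded data and the quadratic transport cost, we determined the minimax exponent for learning a Sinkhorn ambiguity set. It depends on the dimension, the growth of the loss and the tails of the reference. With a Gaussian reference, entropic regularization does not remove the curse of dimensionality, even for bounded losses.

The results concern the order in $N$, and we have not optimized the dependence of the constants on $d$ or $\epsilon$. The lower bounds concern the simultaneous certification of a policy class, not the excess cost of one learned policy. That question, unbounded data, and the exact order in the borderline cases remain open.

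## Appendix I. Auxiliary Results

Multiplying $x$ and $z$ by $\sqrt{2/\epsilon}$ multiplies $W$ and $\rho$ by $2/\epsilon$. It preserves the assumptions and changes the statements only by constants. We therefore take $\epsilon=2$ in all appendices.

We write $\mathcal N(t,\mathcal H)$ for the covering number of $\mathcal H$ in the supremum norm, and use four standard facts.

- **Bronshtein's theorem** [18]. The convex, 1-Lipschitz functions on $[-1,1]^d$ that are bounded by 1 satisfy $\log\mathcal N(t)\le C_dt^{-d/2}$.
- **Bernstein's maximal inequality** [19, Sec. 2.2]. If $|g_j|\le t$ and $Pg_j^2\le v$ for $j\le n$, then $\mathbb E\max_j|(\hat P_N-P)g_j|\le C\big(\sqrt{v\log(2n)/N}+t\log(2n)/N\big)$.
- **Dudley's bound** [19, Sec. 2.14]. If $|h|\le\omega$ for all $h\in\mathcal H$, then $\mathbb E\sup_{\mathcal H}|(\hat P_N-P)h|\le CN^{-1/2}\int_0^\omega\sqrt{1+\log\mathcal N(t,\mathcal H)}\,dt$.
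- **Varshamov–Gilbert and Fano** [20, Ch. 2]. For $K\ge8$, there are at least $2^{K/8}$ points of $\{\pm1\}^K$ at mutual Hamming distance at least $K/8$. Any test among $n$ laws with pairwise divergences at most $\kappa$ has average error at least $1-(\kappa+\log2)/\log n$.

### A. The Gibbs identity

Let $R=e^{-\|z\|^2/2}\nu$. Call a Borel function $f$ *admissible* if $|f|/(1+\|z\|^\alpha)$ is bounded and $\int(1+\|z\|^\alpha)e^{f/2+D\|z\|}dR<\infty$. For such $f$ and $x\in\mathcal X$, define
$$\varphi_f(x)=\log\int e^{\langle x,z\rangle+f(z)/2}dR,\qquad \kappa^f_x=e^{\langle x,z\rangle+f(z)/2-\varphi_f(x)}R,$$
$$\psi_f(x)=\|x\|^2-2\varphi_f(x),\qquad F_f(x)=\psi_f(x)+\kappa_x^ff .$$
Note that $\psi_0=F_0=r$. The next lemma is the form of the duality in [5] that we need.

**Lemma 2.** Let $P\in\mathcal P_D$ and let $f$ be admissible. If $W(P,Q)<\infty$, then
$$Qf\le W(P,Q)-P\psi_f.\tag{5}$$
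The law $Q_f=\int\kappa^f_x\,dP(x)$ attains equality, so $W(P,Q_f)=PF_f$. Moreover, $F_f(x)\ge\int\|x-z\|^2d\kappa_x^f$.

*Proof.* Let $\pi$ be a coupling with finite objective and conditional laws $\pi_x$. Then
$$\|x-z\|^2+2\log\frac{d\pi_x}{d\nu}=\psi_f(x)+f(z)+2\log\frac{d\pi_x}{d\kappa^f_x}.$$
By (1), $f$ is $Q$-integrable. The objective therefore equals $P\psi_f+Qf+2\int\mathrm{KL}(\pi_x\|\kappa_x^f)\,dP$. The last term is nonnegative. It vanishes for $\pi_x=\kappa^f_x$, whose objective is finite by admissibility. The final claim follows by taking $P=\delta_x$. ∎

### B. Entropy of log-Laplace transforms

Fix $s>2$ with $s\ge d/2$. For $L\ge1$, let $\mathcal F_L$ consist of the functions $x\mapsto\log\int e^{\langle x,z\rangle}d\mu$ on $\mathcal X$, where $\mu$ is a probability measure on $\{D\|z\|\le L\}$. They vanish at $0$ and are bounded by $L$. Set
$$\Phi_L(t)=L^st^{-1/2}\ \ (t\le1),\qquad \Phi_L(t)=(L/t)^s\ \ (t\ge1).$$

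**Lemma 3.** For $0<t\le5L$, we have $\log\mathcal N(t,\mathcal F_L)\le C\Phi_L(t)$.

*Proof.* For $t\ge1$, this follows from Bronshtein's theorem. For the rest, it suffices to treat $t$ below a small constant, and to cover $\mathcal F_L$ at scale $Ct$ with log-cardinality at most $CL^{d/2}\lambda^{2d+1}$, where $\lambda=\log(e/t)$.

Let $n=\lceil\sqrt L\rceil$. Replace $x$ by $nx/D$ and $z$ by $Dz/n$, so that both lie in $[-n,n]^d$. For $j\in I=\mathbb Z^d\cap[-n,n]^d$, put
$$K_j=j+[0,1)^d,\qquad E_j(x)=\int_{K_j}e^{\langle x,z\rangle}d\mu,\qquad E=\sum_jE_j.$$
If $\mu(K_j)>0$, then $\log E_j(x)-\langle x,j\rangle$ is $\sqrt d$-Lipschitz in $x$.

*Active pairs.* Say that $j$ is active at $x$ if $E_j(x)\ge te^{-\|j-j'\|}E_{j'}(x)$ for all $j'\in I$. The indices that are not active at $x$ contribute at most
$$t\sum_{j,j'}e^{-\|j-j'\|}E_{j'}(x)\le CtE(x).\tag{6}$$
Call $(i,j)\in I^2$ active if $j$ is active at some point of $K_i$. For such a pair, let $v_{ij}=\log E_j(i)-\langle i,j\rangle$.

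Take active pairs $(i,j)$ and $(i',j')$, and let $\varrho=\|i-i'\|+\|j-j'\|$. Their two activity inequalities and the Lipschitz property give
$$\langle i,j'-j\rangle-C(\varrho+\lambda)\le v_{ij}-v_{i'j'}\le\langle i',j'-j\rangle+C(\varrho+\lambda).$$
In particular, $\langle i-i',j-j'\rangle\ge-C(\varrho+\lambda)$. Hence $\|(i+j)-(i'+j')\|^2\ge\varrho^2/2-C(\varrho+\lambda)$. We conclude that
$$\varrho\le C\big(\|(i+j)-(i'+j')\|+\lambda\big),\qquad |v_{ij}-v_{i'j'}-\langle i,j'-j\rangle|\le C(\varrho^2+\lambda).\tag{7}$$

*Counting.* We record all active pairs together with the integers $\lfloor v_{ij}/t\rfloor$. Traverse the $M=(4n+1)^d$ points of $I+I$ along a nearest-neighbor path. List the active pairs in the order of their sums $i+j$ along this path, breaking ties lexicographically.

By (7), each sum belongs to at most $C\lambda^d$ pairs. So there are at most $CM\lambda^d$ pairs, and at most $(C\lambda^d)^M$ possible sequences of sums.

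An active pair has $|v_{ij}|\le C(n^2+\lambda)$. The upper bound is immediate, and the lower bound follows by comparing $E_j$ with the largest $E_{j'}$. The first entry of the list therefore has at most $(Cn\lambda/t)^C$ possible values.

If the next sum lies $g\ge0$ steps further along the path, then (7) leaves at most $(C(g+\lambda)/t)^C\le e^{C(g+\lambda)}$ values for the next entry. The steps $g$ add up to at most $M$. The logarithm of the number of lists is thus at most $CM\lambda^{d+1}$.

*Local shapes.* For an active pair and $x=i+h\in K_i$,
$$E_j(x)=e^{v_{ij}+\langle x,j\rangle}\int e^{\langle h,y\rangle}d\mu_{ij}(y),$$
where $\mu_{ij}$ is a probability measure on $[0,1]^d$. The integral is at least 1. By Taylor expansion, it is determined up to $Ct$ by the moments of $\mu_{ij}$ of order at most $\lceil\lambda\rceil$, rounded to multiples of $t$. We record these too, which adds at most $C\lambda^{d+1}$ per pair to the logarithm of the count.

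If two measures have the same record, their active terms agree within a factor $e^{Ct}$. By (6), their functions $\log E$ differ by at most $Ct$. Since $M\le CL^{d/2}$, the claim follows. ∎

Let $\sigma(u)=\log(1+e^u)$. We use that $\sigma$ and $\sigma'$ are increasing, and that
$$\sigma'(u)\le\sigma(u)\le e^u,\qquad \min\{\sigma,1\}\le2\sigma',\qquad \sigma'(u+1)\le e\,\sigma'(u).$$
Define
$$\mathcal U_L=\{\varphi-\varphi'+a:\ \varphi,\varphi'\in\mathcal F_L,\ a\in\mathbb R\},\qquad \mathcal H_L=\{\sigma(u):u\in\mathcal U_L,\ u\le4L\}.$$
Functions in $\mathcal U_L$ oscillate by at most $4L$, and functions in $\mathcal H_L$ take values in $[0,5L]$. If $\max u\le\log\min\{t,1\}$, then $\sigma(u)\le t$. For the remaining members of $\mathcal H_L$, the constant $a$ lies in an interval of length $8L+\log_+(1/t)$. Since $\sigma$ is 1-Lipschitz, Lemma 3 gives
$$1+\log\mathcal N(t,\mathcal H_L)\le C\Phi_L(t),\qquad 0<t\le5L.\tag{8}$$

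### C. A localized deviation bound

From now on, $(P_1,P_2)$ denotes either ordering of $(P,\hat P_N)$.

**Lemma 4.** Let $L\ge1$, $e^{-\alpha L}\le m\le1/2$ and $\chi=Nm/L^s$. There is a deterministic $\delta\in[0,CL]$ such that
$$Y=\delta m+\max_{(P_1,P_2)}\ \sup\big\{[P_2\sigma(u-\delta)-P_1\sigma(u)]_+:\ u\in\mathcal U_L,\ P_1\sigma'(u)\le m\big\}$$
satisfies $\mathbb EY\le Cm\min\{\chi^{-1/2},\chi^{-1/s}\}$.

*Proof.* Every $u$ in the supremum is nonpositive somewhere, because $m\le1/2$. Hence $u\le4L$.

If $Nm<1$, take $\delta=(4+\alpha)L$. Then $\sigma(u-\delta)\le m$, so $Y\le CmL\le Cm\chi^{-1/s}$. We now assume $Nm\ge1$ and put $\tau=\max\{1,\chi^{-1/s}\}\in[1,L]$.

*Localization.* By Lemma 3, there is a finite set $\mathcal V\subset\mathcal U_L$ of functions bounded above by $4L$, with
$$\log|\mathcal V|\le C(L/\tau)^s\le CNm,$$
such that every $u\in\mathcal U_L$ with $\log m\le\max u\le4L$ admits $v\in\mathcal V$ with $u-\tau\le v\le u$. Indeed, take a $\tau/2$-net and lower it by $\tau/2$. Let
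$$\Xi=\max\{P\sigma'(v):v\in\mathcal V,\ \hat P_N\sigma'(v)\le m\},$$
with $\Xi=0$ if there is no such $v$.

For $0\le h\le1$, Chernoff's bound gives $\Pr(\hat P_Nh\le m)\le e^{Nm-NPh/2}$. A union bound yields a constant $C_1\ge4$ with $\Pr(\Xi>t)\le e^{-Nt/4}$ for all $t\ge C_1m$. Therefore
$$\mathbb E[\Xi\,\mathbf 1_{\Xi>C_1m}]\le Cme^{-Nm}.\tag{9}$$

*Chaining.* Let $\mathcal H\subset\mathcal H_L$ be a deterministic class of functions $\sigma(u)$ with $P\sigma'(u)\le eC_1m$. If $h,h'\in\mathcal H\cup\{0\}$ differ by at most $t$, then
$$|h-h'|\le\max\{t,1\}\,(\min\{h,1\}+\min\{h',1\}).$$
Hence $P(h-h')^2\le Cm\,t\max\{t,1\}$. Chain from $0$ along nets at the scales $t=5L\cdot2^{-j}$, $j\ge0$. Bernstein's maximal inequality gives
$$\mathbb E\sup_{\mathcal H}|(\hat P_N-P)h|\le C\sum_t\Big(\sqrt{\frac{m\,t\max\{t,1\}\,\Psi(t)}N}+\frac{t\,\Psi(t)}N\Big),\tag{10}$$
where $\Psi(t)=1+\log\mathcal N(t,\mathcal H)$.

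We first bound the supremum when $P_1=P$ or $\Xi\le C_1m$. In both situations, the function $v$ associated with $u$ satisfies $P\sigma'(v)\le C_1m$.

*Case $\chi\ge1$.* Here $\tau=1$, and we take $\delta=0$. Every $u$ in the supremum satisfies $P\sigma'(u)\le eC_1m$, either because $u\le v+1$ or because $\max u<\log m$. Apply (10) to the class of all such $\sigma(u)$. By (8) and $s>2$, the series are geometric on both sides of $t=1$. Their sum is at most $Cm(\chi^{-1/2}+\chi^{-1})\le Cm\chi^{-1/2}$.

*Case $\chi<1$.* Take $\delta=\tau$. If $\max u<\log m$, the bracket in $Y$ is at most $m$. Otherwise, monotonicity gives
$$P_2\sigma(u-\tau)-P_1\sigma(u)\le(P_2-P_1)\sigma(v).$$
Apply (10) to $\{\sigma(v):v\in\mathcal V,\ P\sigma'(v)\le C_1m\}$. This class has $\Psi(t)\le CNm\min\{1,(\tau/t)^s\}$. The sum is therefore at most $Cm\tau=Cm\chi^{-1/s}$, which also bounds $\delta m$.

It remains to treat $P_1=\hat P_N$ on the event $\Xi>C_1m$. In both cases, the bracket is at most
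$$P\sigma(u-\delta)\le10L\,P\sigma'(u-\delta)\le CL\,\Xi .$$
By (9), this contributes at most $CLme^{-Nm}$ to $\mathbb EY$. That is bounded by both $Cm\chi^{-1/2}$ and $Cm\chi^{-1/s}$. ∎

## Appendix II. Proofs for Section III

### A. Proof of Theorem 1

We bound $V(P_2,\ell)-V(P_1,\ell)$ for $\ell\in\mathcal L_p$. Since $V(P_i,\min\{\ell,n\})$ increases to $V(P_i,\ell)$, we may assume that $\ell$ is bounded above.

*Step 1: the multiplier.* For $\lambda>0$, the function $f=\ell/\lambda$ is admissible. Let $Q_f=\int\kappa_x^f\,dP_1$ and $w(\lambda)=W(P_1,Q_f)=P_1F_f$. By dominated convergence, $w$ is continuous.

Applying (5) with $P=\delta_x$ and $Q=\kappa^0_x$ gives $\psi_f(x)\le r(x)-\kappa_x^0f$. Together with (1), this yields
$$F_f(x)\le r(x)+\frac{\kappa^f_x\ell-\kappa^0_x\ell}{\lambda}\le r(x)+\frac C\lambda\,(1+F_f(x)).$$
Since $\rho>\max_{\mathcal X}r$, there is a constant $\bar\lambda$ with $w(\bar\lambda)\le\rho$. Either $w$ takes the value $\rho$ on $(0,\bar\lambda]$, or it stays below $\rho$ there. In both cases, for every $\zeta>0$ we can choose $\lambda\in(0,\bar\lambda]$ with
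$$w(\lambda)\le\rho,\qquad \lambda(\rho-w(\lambda))\le\zeta.\tag{11}$$

*Step 2: damping.* By (1), there is $\Lambda\ge1$ such that $Q(D\|z\|)^\alpha\le\Lambda^\alpha$ for every member $Q$ of a set of radius $\rho$. Define
$$L_k=2^{k+1}\Lambda,\quad m_k=2^{-k\alpha},\quad S_0=\{D\|z\|\le L_0\},\quad S_k=\{L_{k-1}<D\|z\|\le L_k\}.$$
For $k\ge1$, every such $Q$ gives mass at most $m_k$ to $S_{\ge k}=\bigcup_{j\ge k}S_j$. Let
$$E_k(x)=\int_{S_k}e^{\langle x,z\rangle+f/2}dR,\qquad u_k=\log E_k-\log\sum_{j<k}E_j\in\mathcal U_{L_k}.$$
Then $\varphi_f=\log E_0+\sum_{k\ge1}\sigma(u_k)$. Moreover,
$$\sigma'(u_k(x))=\frac{E_k(x)}{\sum_{j\le k}E_j(x)}\le\kappa_x^f(S_{\ge k}).$$
Since $Q_f\in\mathbb B_\rho(P_1)$, it follows that $P_1\sigma'(u_k)\le m_k$.

Given numbers $\delta_k\in[0,CL_k]$, the damped loss $\tilde f=f-2\sum_{k\ge1}\delta_k\mathbf 1_{S_{\ge k}}$ is admissible. Damping multiplies $E_k$ by $e^{-(\delta_1+\dots+\delta_k)}$, so it lowers $u_k$ by at least $\delta_k$. Hence
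$$\varphi_{\tilde f}\le\log E_0+\sum_{k\ge1}\sigma(u_k-\delta_k).$$
For $Q\in\mathbb B_\rho(P_2)$, apply (5) to $\tilde f$, and use $Q_ff=w(\lambda)-P_1\psi_f$. This gives
$$Q\ell-V(P_1,\ell)\le\lambda\Big(W(P_2,Q)-w(\lambda)+2Y_0+2\sum_{k\ge1}T_k\Big),\tag{12}$$
where
$$T_k=\delta_km_k+P_2\sigma(u_k-\delta_k)-P_1\sigma(u_k),$$
$$Y_0=\tfrac12\big|(\hat P_N-P)\|x\|^2\big|+\sup_{\varphi\in\mathcal F_{L_0}}|(\hat P_N-P)\varphi| .$$
Lemma 3 and Dudley's bound give $\mathbb EY_0\le CN^{-1/2}$. Let $Y_k$ be the variable of Lemma 4 for $(L_k,m_k)$. If $\delta_k$ is chosen as in that lemma, then $T_k\le Y_k$.

*Step 3: a distant shell matters only for a small multiplier.* Fix a large constant $C_2$, and suppose that $\lambda\ge C_2L_k^{p-\alpha}$. Then $|f|\le CL_k^\alpha/C_2$ on $S_0\cup S_k$. Assumption 1 gives $R(S_k)\le Ce^{-cL_k^\alpha}$. For $C_2$ large enough, we obtain on $\mathcal X$
$$\sigma(u_k)\le E_k/E_0\le\omega_k:=Ce^{-cL_k^\alpha}.$$
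For these $k$ we take $\delta_k=0$. Then
$$T_k\le Y_k':=\sup\{|(\hat P_N-P)h|:h\in\mathcal H_{L_k},\ h\le\omega_k\}.$$
By (8) and Dudley's bound,
$$\sum_k\mathbb EY_k'\le CN^{-1/2}\sum_kL_k^{s/2}\omega_k^{3/4}\le CN^{-1/2}.$$
For all other $k$ we take $\delta_k$ from Lemma 4, so that $\lambda T_k\le C_2L_k^{p-\alpha}Y_k$.

The variables $Y_k$ and $Y'_k$ do not depend on $\ell$, $\lambda$ or the ordering. Using (11) in (12) and letting $\zeta\to0$, we get
$$H_p(\hat P_N,P)\le2\bar\lambda\Big(Y_0+\sum_{k\ge1}Y_k'\Big)+2C_2\sum_{k\ge1}L_k^{p-\alpha}Y_k .$$

*Step 4: summation.* Since $m_k\asymp L_k^{-\alpha}$, Lemma 4 gives
$$L_k^{p-\alpha}\,\mathbb EY_k\le C\min\Big\{N^{-1/2}L_k^{(s-3\alpha+2p)/2},\ N^{-1/s}L_k^{\,p-2\alpha+1+\alpha/s}\Big\}.$$
The exponent of $L_k$ in the second term is negative, because $p\le\alpha$, $\alpha\ge2$ and $s>2$. At $L_k=N^{1/(\alpha+s)}$, both terms equal $N^{-(2\alpha-p)/(\alpha+s)}$. We use the first term below this value and the second above it. If $s\ne d_p/2$, the geometric sums give
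$$\sum_{k\ge1}L_k^{p-\alpha}\,\mathbb EY_k\le CN^{-\min\{1/2,\,(2\alpha-p)/(\alpha+s)\}}.\tag{13}$$

Note that $d_p\ge4$, with equality only for $\alpha=p=2$. If $d>d_p$, take $s=d/2$. If $d<d_p$ and $d_p>4$, take $s$ strictly between $\max\{2,d/2\}$ and $d_p/2$. In the borderline cases, take $s$ slightly larger than $d_p/2$. ∎

### B. Proof of Proposition 2

Put $\Delta_N=2\sum_{k\ge0}Y_k$. By (13) with $p=\alpha$, we have $\mathbb E\Delta_N\le CN^{-\vartheta_\alpha}$.

Let $Q\in\mathbb B_{\rho-\Delta_N}(P_2)$. Apply (12) with every $\delta_k$ taken from Lemma 4. By (11), $Q\ell\le V(P_1,\ell)$ for every continuous $\ell$ with $|\ell|\le1$. The set $\mathbb B_\rho(P_1)$ is convex and weakly compact [1, Prop. 2 and Thm. 1]. The separation theorem therefore gives $Q\in\mathbb B_\rho(P_1)$, which proves (3).

Conversely, let $\Delta_N$ be any margin satisfying (3), and set $t=\Delta_N/(\rho-\max_{\mathcal X}r)$. Suppose that $t\le1$ and $Q\in\mathbb B_\rho(P_2)$. By convexity of $W(P_2,\cdot)$,
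$$(1-t)Q+t\int\kappa^0_x\,dP_2\in\mathbb B_{\rho-\Delta_N}(P_2)\subseteq\mathbb B_\rho(P_1).$$
With (1), this gives $H_\alpha(\hat P_N,P)\le C\Delta_N$. The same bound holds for $t>1$, since $H_\alpha\le C$. Theorem 2 then shows that $\sup_P\mathbb E\Delta_N\ge cN^{-\vartheta_\alpha}$ for large $N$. ∎

### C. Proof of Lemma 1

*Step 1: the centers.* Let $C_0$ be the constant in (14) below, which depends only on the fixed parameters, and set $A=2C_0+2$. Choose $A_1$ so large that
$$\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-A_1^2\|j\|^2/2}\le e^{-A}.$$
Let $\mathcal Y$ consist of the points of the lattice $A_1L_*^{-1/2}\mathbb Z^d$ with $D/2\le\|y\|\le D$, and put $\mathcal Y_0=\mathcal Y\cup\{0\}$. The set $\mathcal Y$ consists of $K\asymp L_*^{d/2}$ antipodal pairs.

Let $m=\theta L_*^{-\alpha}$, where the small constant $\theta$ is fixed in Step 3. For $a\in(0,1/2]$ and an odd function $\omega:\mathcal Y\to\{\pm1\}$, define
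$$P_\omega=(1-m)\delta_0+\frac m{2K}\sum_{y\in\mathcal Y}(1+a\,\omega(y))\,\delta_y .$$
Keep at least $2^{K/8}$ functions $\omega$, any two of which differ on at least $K/8$ pairs. Bounding KL by the $\chi^2$-divergence gives $\mathrm{KL}(P_\omega^{\otimes N}\|P_{\omega'}^{\otimes N})\le8Nma^2$. Fano's inequality yields property 1 whenever $K\ge32$ and $Nma^2\le K/400$.

If $d>d_p$, then $Nm\asymp K$, and we take $a$ to be a small constant. Otherwise $L_*$ is constant, and we take $a=cN^{-1/2}$. In both cases,
$$ma\asymp L_*^{\alpha-p}N^{-\vartheta_p}.$$

*Step 2: separation.* Fix distinct members $P,P'$. Put $s_y=A$ if $P(\{y\})>P'(\{y\})$, and $s_y=0$ otherwise. For $L\ge L_*$ and $y\in\mathcal Y_0$, let $c_y=e^{s_y-L\|y\|^2/2}$. Note that $c_0=1$ and $\sum_{y\in\mathcal Y}c_y\le Ce^{-cL}$.

Steps 4 and 5 construct admissible losses $f$, depending on $L$, and positive measures $\beta_y$ such that, for all $y\in\mathcal Y_0$ and $x\in\mathcal X$,
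$$c_y\beta_y\le e^{f/2}R\le\sum_{y'\in\mathcal Y_0}c_{y'}\beta_{y'},\qquad \Big|\log\int e^{\langle x,z\rangle}d\beta_y-L\langle x,y\rangle\Big|\le C_0.\tag{14}$$
We have $c_ye^{L\langle x,y\rangle}=e^{L\|x\|^2/2}\,e^{s_y-L\|x-y\|^2/2}$. For $x\in\mathcal Y_0$, the choice of $A_1$ gives $\sum_{y\ne x}e^{s_y-L\|x-y\|^2/2}\le1$. Therefore
$$s_x-C_0\le\varphi_f(x)-\tfrac L2\|x\|^2\le s_x+C_0+1,\qquad x\in\mathcal Y_0.\tag{15}$$
The signed measure $P-P'$ is odd, so it annihilates $\|x\|^2$. Its positive part has mass at least $ma/8$. Since $A-2C_0-1=1$, (15) gives $(P-P')\varphi_f\ge ma/8$.

Suppose that $PF_f=\rho$. Then $Q=\int\kappa^f_x\,dP$ belongs to $\mathbb B_\rho(P)$, and Lemma 2 yields
$$Qf-V(P',f)\ge(\rho-P\psi_f)-(\rho-P'\psi_f)=2(P-P')\varphi_f\ge ma/4 .$$
This is (4).

*Step 3: tuning $L$.* In both constructions, $F_f(x)$ is continuous in $L$, and there is a constant $\rho_0<\rho$ with
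$$F_f(0)\le\rho_0+o(1),\qquad F_f(x)\asymp L^\alpha\quad(x\in\mathcal Y).\tag{16}$$
Here $o(1)\to0$ as $L_*\to\infty$, uniformly in $L\ge L_*$ and in the pair $P,P'$. The constants do not depend on $\theta$.

At $L=L_*$, we get $PF_f\le\rho_0+o(1)+C\theta<\rho$ for small $\theta$ and large $L_*$. Since $F_f\ge0$, we also have $PF_f\ge c\theta(L/L_*)^\alpha$. By continuity, $PF_f=\rho$ for some $L\in[L_*,CL_*]$. It remains to construct $f$ and to verify (14) and (16).

*Step 4: form (a).* Let $M=C_3L^\alpha$. For $y\in\mathcal Y$, let $G_y$ be the open ball centered at $Ly$ with
$$R(G_y)=c_y/(e^{M/2}-1).$$
By Assumption 1, the unit ball at $Ly$ has $R$-measure at least $e^{-CL^\alpha}$. For large $C_3$, the radius of $G_y$ is thus at most 1. It depends continuously on $L$, because $R$ has a positive continuous density. The balls are disjoint, since their centers are at least $A_1\sqrt{L}$ apart.

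Set $G=\bigcup_yG_y$ and $f=M\mathbf 1_G$. With $\beta_0=R$ and $\beta_y=R|_{G_y}/R(G_y)$, we have $e^{f/2}R=\sum_{y\in\mathcal Y_0}c_y\beta_y$. Hence (14) holds with $C_0=\max\{D,\max_{\mathcal X}|\varphi_0|\}$.

The function $F_f(x)=\psi_f(x)+M\kappa^f_x(G)$ is continuous in $L$. For $x\in\mathcal Y$, (15) gives $|\psi_f(x)|\le CL$ and $\kappa_x^f(G^c)\le e^{\varphi_0(x)-\varphi_f(x)}\le1/2$. So $F_f(x)\asymp L^\alpha$. At the origin, $\psi_f(0)\le r(0)$ because $f\ge0$, and $\kappa^f_0(G)\le Ce^{-cL}$. This proves (16) with $\rho_0=r(0)$.

*Step 5: form (b).* Now $\alpha=2$. As $\eta\to0$, we have $F_{\eta q_0}(0)\to r(0)$. Fix $\eta>0$ such that $q=\eta q_0$ satisfies $q(z)\le\|z\|^2/2$ and $\rho_0:=F_q(0)<\rho$.

The measure $\beta_0=e^{q/2}R$ is a multiple of a Gaussian law, say with mean $z_0$ and covariance $S$. Let $\beta_y$ be its translate by $Ly$. Define $f=q+g$, where
$$g(z)=2\max_{y\in\mathcal Y_0}\Big\{\log c_y+Ly^\top S^{-1}(z-z_0)-\tfrac{L^2}2y^\top S^{-1}y\Big\}.$$
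Then $f$ is admissible and $e^{f/2}R=\max_yc_y\beta_y$, as densities. Hence (14) holds with $C_0=\max_{\mathcal X}|\varphi_q|$.

The piece of $g$ with $y=0$ is zero, and the other pieces are negative on $\{\|z\|\le cL\}$. So $g\ge0$ is $CL$-Lipschitz, vanishes on that ball, and satisfies $g\le C\|z\|^2$. Continuity of $F_f$ in $L$ follows by dominated convergence.

Let $\kappa_{x,y}$ be the translate of $\kappa_x^q$ by $Ly$. It is Gaussian, with covariance $S$ and mean $Ly+O(1)$. By (14), for every $y\in\mathcal Y_0$,
$$b_y(x)\kappa_{x,y}\le\kappa_x^f\le\sum_{y'\in\mathcal Y_0}b_{y'}(x)\kappa_{x,y'},\qquad b_y(x)=c_ye^{L\langle x,y\rangle+\varphi_q(x)-\varphi_f(x)}.$$
For $x\in\mathcal Y$, (15) gives $b_x(x)\ge c$, $\sum_yb_y(x)\le C$ and $|\psi_f(x)|\le CL$. Consequently,
$$cL^2\le\int\|x-z\|^2d\kappa^f_x\le F_f(x)\le CL^2 .$$

At the origin, $\varphi_f\ge\varphi_q$ gives $b_y(0)\le c_y$. Therefore
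$$F_f(0)\le\psi_q(0)+\kappa^q_0(q+g)+CL^2e^{-cL}=\rho_0+o(1),$$
which proves (16). Finally,
$$Q(g>0)\le m+\kappa_0^q(\|z\|>cL)+Ce^{-cL}\le\gamma$$
for large $L_*$. ∎

## Appendix III. Proof of Proposition 3

After division by a constant, the cost of an affine policy in $\Pi_\Theta$ is a convex quadratic polynomial $\ell\in\mathcal L_2$. Since $\nu$ is Gaussian, $f=\ell/\lambda$ is admissible exactly for $\lambda$ in a half-line $(\lambda_0,\infty)$, where $0\le\lambda_0\le C$. On this half-line, $\varphi_f$ is quadratic, and $\kappa^f_x$ is Gaussian with mean $\nabla\varphi_f(x)$ and constant covariance $\nabla^2\varphi_f$.

If $\lambda_0>0$, the covariance is unbounded as $\lambda\downarrow\lambda_0$, so $w(\lambda)\to\infty$ by (1). Whether or not $\lambda_0=0$, the argument in Step 1 of Appendix II-A therefore gives $\lambda\in(\lambda_0,\bar\lambda]$ satisfying (11), for a constant $\bar\lambda$. By Lemma 2,
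$$V(P_2,\ell)-V(P_1,\ell)\le\zeta+\lambda(P_1-P_2)\psi_f .$$

Since $Q_f\in\mathbb B_\rho(P_1)$, inequality (1) bounds both $\nabla^2\varphi_f$ and the mean $P_1\nabla\varphi_f$ of $Q_f$. As $P_1$ is supported in $\mathcal X$, the linear and quadratic coefficients of $\psi_f$ are bounded by a constant. Letting $\zeta\to0$, we obtain
$$|V(\hat P_N,\ell)-V(P,\ell)|\le C\big(\|(\hat P_N-P)x\|+\|(\hat P_N-P)xx^\top\|\big).$$
The right side does not depend on the policy, and its expectation is at most $CN^{-1/2}$. ∎
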